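# On the Exact Capacity of Variational Quantum Circuits: QCNNs, Brickwork, and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case generalization error of variational quantum circuits. Suppose a circuit has $h$ parameters and training rotates its gates through a total angle of at most $\Delta\ge1$. We prove that its Rademacher complexity on $m$ examples is $O(\sqrt{\Phi/m})$, where $\Phi$ is of order $\log\binom{h+\Delta^2}{h}$, and that this is optimal. The bound is logarithmic in $h$ when training moves the gates little. Without a constraint on training, our lower bound shows that the logarithm in the bound of Caro et al. is necessary. Standard architectures attain the worst case. Quantum convolutional networks on $n$ qubits have capacity $\Theta(\log^2n)$, and brickwork circuits with $T$ gates in the light cone of the readout have capacity $\Theta(\min\{T\log T,2^n\})$. We also obtain a sharp lower bound for learning states of bounded gate complexity.

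## 1 Introduction

This paper asks how much data is needed to train a variational quantum circuit. The standard guarantee is due to Caro et al. [2]. With $h$ parameters, each used at most $M$ times, the generalization error on $m$ examples is $O(\sqrt{h\log(Mh)/m})$. A logarithm of the circuit size also appears in pseudo-dimension and covering bounds [3, 4] and in current work [5]. Tightness has been examined by simulation [4], but to our knowledge no lower bound has matched this logarithm. We study two questions.

- **(Q1)** *What is the optimal generalization bound in terms of the number of parameters and the distance they move in training? In particular, is the logarithm necessary?*
- **(Q2)** *Do the standard architectures attain the worst case?*

Our starting point is the analysis of classical networks by Li, Lu, Wang, Haupt and Zhao [1]. They control the Jacobians between layers, deduce that the output is Lipschitz in the weights, and then cover the parameter space. Orthogonal layers and shared filters suit this method well. A quantum circuit is an extreme instance, since every Jacobian between layers is unitary.

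For (Q1), we take the method one derivative further. Unitarity makes the Jacobian with respect to the parameters itself Lipschitz. Unbiased rounding of the parameters therefore changes the expected output only to second order, and a much coarser grid suffices. The capacity becomes
$$\Phi(h,\Delta^2),\qquad\text{where}\quad \Phi(h,s)=h\log(1+s/h)+s\log(1+h/s).$$
We then reverse the method. We find a circuit on which well-separated parameters give well-separated functions, and obtain a matching lower bound.

Earlier bounds gain much less from small movement. Lipschitz covering around the initialization, as in Long and Sedghi [6], gives capacity $h\log(2\Delta)$, which is still linear in $h$. The training-dependent bound of [2] pays $\sqrt{K\log(Mh)/m}$ for the $K$ gates that moved most. It then adds the total movement of the others, a term that does not decay with $m$. For unshared parameters in a domain of constant Euclidean diameter, Ohno [7] obtains $O(h/\sqrt m)$, whereas we obtain $O(\sqrt{h/m})$.

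For (Q2), we treat quantum convolutional neural networks (QCNNs) [8] and one-dimensional brickwork circuits. Our lower bounds for them hold against every learning algorithm. In a brickwork circuit no gate is shared and the wiring is fixed, so the logarithm must come from the continuous angles alone. We show that a gate that is used once can store $\Omega(\log T)$ labels on average, each readable with constant margin. Table 1 collects the results.

**Table 1.** Capacities $\mathcal C$, corresponding to the error $\sqrt{\mathcal C/m}$. The first two rows are worst cases over circuits.

| Model | Earlier upper bounds | This paper |
|---|---|---|
| Total rotation $1\le\Delta\le Mh$ | $h\log(2\Delta)$, by the method of [1, 6] | $\Theta(\Phi(h,\Delta^2))$ |
| $h$ parameters, each used $M$ times | $h\log(2Mh)$ [2] | $\Theta(h\log(2Mh))$ |
| QCNN on $n$ qubits | $\log^2n$ [2] | $\Theta(\log^2n)$ |
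| Brickwork, any width and depth | $T\log(2T)$ [2] and $2^n$ [9] | $\Theta(\min\{T\log(2T),2^n\})$ |

Several ingredients come from elsewhere. Random rounding goes back to Maurey [10] and underlies approximate description length [11]. Campbell [12] and Hastings [13] observed that randomization makes gate errors second order. Our packing of the $\ell_1$ ball is classical [14]. The brickwork construction adapts the recursive coin-weighing matrices of [15] and Lupanov's splitting of an address [16]. It also uses a known synthesis of diagonal unitaries [17], which we reprove.

**Notation.** Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $X,Y,Z$ are the Pauli matrices. We write $\mathrm{rate}_m(\mathcal C)=\min\{1,\sqrt{\mathcal C/m}\}$. The function $\Phi$ is increasing in each argument and satisfies $\Phi(\lambda h,\lambda s)=\lambda\Phi(h,s)$. Moreover,
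$$\binom{h+\lfloor s\rfloor}{h}\le e^{\Phi(h,s)},\qquad \Phi(h,s)\asymp\min\{h,s\}\log\Big(1+\frac{\max\{h,s\}}{\min\{h,s\}}\Big).\tag{1}$$

## 2 Preliminaries

Given an input $x$ and parameters $\theta\in\mathbb R^h$, a circuit prepares a state and outputs an expectation value:
$$\psi_\theta(x)=V_L(x)e^{-i\theta_{j(L)}H_L}\cdots V_1(x)e^{-i\theta_{j(1)}H_1}\psi_0(x),\qquad f_\theta(x)=\langle\psi_\theta(x),O(x)\psi_\theta(x)\rangle.\tag{2}$$
Here $\psi_0(x)$ is a unit vector of any finite dimension and the $V_l(x)$ are unitary. The $H_l$ and $O(x)$ are Hermitian with operator norm at most one. Let $M_j\ge1$ be the number of gates that use $\theta_j$, and set
$$\|\theta\|_M=\sum_jM_j|\theta_j|,\qquad \mathcal F_\Delta=\{f_\theta:\|\theta\|_M\le\Delta\}.$$
A fixed initialization can be absorbed into the $V_l$, so $\Delta$ bounds the total rotation away from it.

If the $H_l$ are Pauli strings, we may take $|\theta_j|\le\pi/2$, and the unconstrained class equals $\mathcal F_{\pi L/2}$. An arbitrary two-qubit gate is, up to a phase, a product of 15 Pauli rotations in a fixed order [18]. By purification, (2) also covers mixed inputs, fixed noise and trainable two-qubit channels, with $O(1)$ parameters per channel.

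The empirical Rademacher complexity (ERC) of a class $\mathcal F$ on $x_1,\dots,x_m$ is
$$\mathcal R_m(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i),$$
where the $\sigma_i$ are independent uniform signs. Its supremum over samples is $\mathcal R_m^*(\mathcal F)$.

For labels $y\in\{\pm1\}$, a measurement returns the wrong label with probability $\mathrm{err}(f)=\mathbb E[1-yf(x)]/2$. Let $\widehat{\mathrm{err}}$ be the training average. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy [19]
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}(f)+\mathcal R_m(\mathcal F)+3\sqrt{\log(2/\delta)/(2m)}.\tag{3}$$

The minimax excess error is
$$\mathcal E_m(\mathcal F)=\inf_{\hat g}\sup_P\Big(\mathbb E\,\mathrm{err}(\hat g)-\inf_{f\in\mathcal F}\mathrm{err}(f)\Big).$$
The learner receives classical descriptions of $m$ examples drawn from $P$ and may return any function $\hat g$ with values in $[-1,1]$. Empirical risk minimization and symmetrization give $\mathcal E_m\le\mathcal R_m^*$.

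## 3 Generalization Error Bound for Quantum Circuits

### 3.1 A Second-Order ERC Bound

Our upper bound applies to every circuit of the form (2). It is proved in Appendix A.

**Theorem 1.** *For every $\Delta\ge1$ and every sample of size $m$,*
$$\mathcal R_m(\mathcal F_\Delta)\le41\sqrt{\frac{\Phi(h,\Delta^2)}{m}}.$$

**Remark 1.** By (1), the capacity is of order $\Delta^2\log(1+h/\Delta^2)$ when $\Delta\le\sqrt h$, and $h\log(1+\Delta^2/h)$ otherwise. For example, suppose that $h$ unshared angles each move by $h^{-3/4}$. Then $O(\sqrt h\log h)$ examples suffice for constant accuracy, while the bounds of [2] ask for order $h\log h$. A union bound in (3) over powers of two allows $\Delta$ to be chosen after training.

**Remark 2.** The training-dependent bound of [2] is better when a few gates move far and the rest hardly move. The two bounds can be combined. Take Pauli generators with $M_j\le M$, and exempt any $K\ge1$ parameters from the budget. By Lemma 1 below, rounding these to mesh $1/(KM\sqrt m)$ changes the output by at most $2/\sqrt m$. This leaves a union of $(2hMm)^{O(K)}$ classes covered by Theorem 1. By the bounded differences inequality, the ERC is $O\big(\sqrt{(\Phi(h,\Delta^2)+K\log(2hMm))/m}\big)$.

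### 3.2 A Matching Lower Bound

The next theorem, proved in Appendix B, shows that only the constant in Theorem 1 can be improved.

**Theorem 2.** *For all integers $h,M\ge1$ there is a circuit with $h$ parameters, each used in $M$ single-qubit Pauli rotations, such that for all $1\le\Delta\le Mh$ and all $m$,*
$$\mathcal R_m^*(\mathcal F_\Delta)\asymp\mathrm{rate}_m\big(\Phi(h,\Delta^2)\big).$$
*For a suitable data distribution, $\mathbb E\sup_{f\in\mathcal F_\Delta}(\mathrm{err}(f)-\widehat{\mathrm{err}}(f))$ has the same order.*

At $\Delta=Mh$ the capacity is of order $h\log(2Mh)$. Hence the bound of Caro et al. is optimal in $h$, $M$ and $m$ simultaneously. This answers (Q1).

## 4 Exploring Circuit Structures

Theorem 2 uses a circuit designed for the purpose. We now fix a standard architecture and let all its gates be trained. The lower bounds concern noiseless circuits and worst-case data.

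### 4.1 QCNNs with Shared Gates

A QCNN has $D\ge1$ layers, and its input is any state on $n=2^D$ qubits. Layer $d$ first applies a bounded number of convolution rounds. Each round repeats one two-qubit gate on disjoint pairs of the surviving qubits. The layer then applies a pooling gate $W_d$ to consecutive disjoint pairs and keeps the left qubit of each pair. The last qubit is measured with $Z$. Let $\mathcal F^{\rm CNN}$ be the resulting class. Appendix C proves the following.

**Theorem 3.** *For all $n=2^D$ and all $m$,*
$$\mathcal E_m(\mathcal F^{\rm CNN})\asymp\mathcal R_m^*(\mathcal F^{\rm CNN})\asymp\mathrm{rate}_m(\log^2n).$$

The model has only $O(\log n)$ parameters, so its capacity is quadratic in its parameter count. The lower bound uses entangled inputs, which let the copies of a shared gate add their phases coherently.

### 4.2 Brickwork Circuits

Place $n\ge2$ qubits on a line. For $d=1,\dots,D$, layer $d$ applies arbitrary two-qubit gates to the pairs $(i,i+1)$ with $i\equiv d\pmod2$. The input is any $n$-qubit state, and the first qubit is measured with $Z$. Call the class $\mathcal F^{\rm BW}$. Up to a constant, the number of gates that can affect the readout is $T=D\min\{n,D\}$. The next two results are proved in Appendix D.

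**Theorem 4.** *For all $n\ge2$, $D\ge1$ and $m\ge1$,*
$$\mathcal E_m(\mathcal F^{\rm BW})\asymp\mathcal R_m^*(\mathcal F^{\rm BW})\asymp\mathrm{rate}_m\big(\min\{T\log(2T),\,2^n\}\big).$$
*The lower bounds hold even when all inputs are computational basis states.*

The construction also gives the order of the depth at which a brickwork classifier can fit every labeling.

**Corollary 1.** *Consider brickwork circuits on $\ell\ge2$ data qubits and one work qubit, placed in the middle and initialized to $|0\rangle$. The least depth at which they compute every Boolean function of $\ell$ bits, with error at most $0.05$ on every input, is $\Theta(2^\ell/\ell^2)$.*

Thus $O(2^\ell/\ell)$ gates fit $2^\ell$ arbitrary labels. By counting, a deterministic classical circuit with fixed wiring and two-bit gates needs $\Omega(2^\ell)$.

### 4.3 Extension to Learning States

Zhao et al. [20] showed that $\tilde\Theta(G/\epsilon^2)$ copies are necessary and sufficient to learn a state prepared by $G$ two-qubit gates. Here $\epsilon$ is the error in trace distance, and $\tilde\Theta$ hides logarithms. Their upper bound is $O(\min\{G\log(G/\epsilon),2^n\}/\epsilon^2)$. The following corollary, proved in Appendix E, matches it whenever $\epsilon\ge G^{-O(1)}$.

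**Corollary 2.** *Let $n\ge6$, let $G$ exceed an absolute constant, and let $\epsilon\le1/6$. Learning an $n$-qubit state prepared by $G$ two-qubit gates, to trace distance $\epsilon$ with probability $2/3$, requires $\Omega(\min\{G\log G,2^n\}/\epsilon^2)$ copies. This holds even if the gate positions are known and joint measurements are allowed.*

## 5 Numerical Comparison

The table evaluates the capacity terms for $h=10^6$ unshared parameters. The entries are values of the formulas with leading constants omitted, not experimental measurements.

| $\Delta$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
| $h\log(2h)$ | $1.5\cdot10^7$ | $1.5\cdot10^7$ | $1.5\cdot10^7$ | $1.5\cdot10^7$ |
| $h\log(2\Delta)$ | $3.0\cdot10^6$ | $5.3\cdot10^6$ | $7.6\cdot10^6$ | $1.5\cdot10^7$ |
| $\Phi(h,\Delta^2)$ | $1.0\cdot10^3$ | $5.6\cdot10^4$ | $1.4\cdot10^6$ | $1.5\cdot10^7$ |

The three terms agree when every gate moves by a constant angle. For $\Delta\ll\sqrt h$, ours is smaller by orders of magnitude.

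## Appendix A. Proof of Theorem 1

We use the coordinates $u_j=M_j\theta_j$ and write $f_u$ for the output. The constraint becomes $\|u\|_1\le\Delta$. We first bound the directional derivatives $\partial_v$ in these coordinates.

**Lemma 1.** *For all $u$, $v$ and $x$, we have $|f_u(x)|\le1$, $|\partial_vf_u(x)|\le2\|v\|_1$ and $|\partial_v^2f_u(x)|\le4\|v\|_1^2$.*

*Proof.* Differentiating gate $l$ inserts an operator of norm at most $c_l=|v_{j(l)}|/M_{j(l)}$, and $\sum_lc_l=\|v\|_1$. All other factors are unitary. The product rule gives $\|\partial_v\psi\|\le\sum_lc_l$ and $\|\partial_v^2\psi\|\le\sum_{l,l'}c_lc_{l'}$. Now apply the product rule to $\langle\psi,O\psi\rangle$. ∎

For $k\ge0$ define
$$\tau_k=2^{-k}/\Delta,\qquad \Theta_k=\{u\in\tau_k\mathbb Z^h:\|u\|_1\le\Delta+\tau_k\}.$$
Since $\Delta\ge1$, every $u\in\Theta_k$ has $\|u\|_1\le2\Delta$.

**Lemma 2.** *For $k\ge1$ and $u\in\Theta_k$, there is a random $\hat u\in\Theta_{k-1}$ with $\sup_x|f_u(x)-\mathbb Ef_{\hat u}(x)|\le8\cdot2^{-k}$.*

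*Proof.* At most $2\Delta/\tau_k$ coordinates of $u$ are odd multiples of $\tau_k$. Group them into pairs, with at most one left over. To a pair $(i,j)$ assign the vector
$$v=\tau_k\big(\operatorname{sgn}(u_i)e_i-\operatorname{sgn}(u_j)e_j\big),$$
and to a leftover coordinate $i$ assign $v=\tau_ke_i$. Form $\hat u$ by adding each of these vectors to $u$ with an independent uniform sign.

All coordinates of $\hat u$ are multiples of $2\tau_k=\tau_{k-1}$. A pair leaves the $\ell_1$ norm unchanged, and the leftover coordinate raises it by at most $\tau_k$. Hence $\hat u\in\Theta_{k-1}$.

By Lemma 1 and Taylor's theorem, every point $w$ satisfies
$$\big|\tfrac12(f_{w+v}+f_{w-v})-f_w\big|\le2\|v\|_1^2.$$
Add the vectors one at a time. The expectation changes by at most $4\tau_k^2$ per odd coordinate, and so by at most $8\tau_k\Delta=8\cdot2^{-k}$ in total. ∎

Write $\Phi=\Phi(h,\Delta^2)$. Splitting integer vectors into positive and negative parts shows that at most $\binom{2h+\lfloor s\rfloor}{2h}$ points of $\mathbb Z^h$ have $\ell_1$ norm at most $s$. By (1),
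$$\log|\Theta_k|\le\Phi(2h,2^{k+1}\Delta^2)\le2^{k+1}\Phi.$$

Let $R_k$ be the ERC of $\{f_u:u\in\Theta_k\}$. Massart's lemma [19] states that $J$ functions bounded by $B$ have ERC at most $B\sqrt{2\log J/m}$. Thus $R_0\le2\sqrt{\Phi/m}$.

By Lemma 2, each function at level $k$ is a convex combination of functions at level $k-1$, plus one of $|\Theta_k|$ remainders bounded by $8\cdot2^{-k}$. Convex combinations do not increase the ERC. Therefore
$$R_k\le R_{k-1}+8\cdot2^{-k}\sqrt{2^{k+2}\Phi/m}=R_{k-1}+16\cdot2^{-k/2}\sqrt{\Phi/m}.$$
Summing gives $R_k\le\big(2+16/(\sqrt2-1)\big)\sqrt{\Phi/m}\le41\sqrt{\Phi/m}$ for every $k$.

Finally, take any $u$ with $\|u\|_1\le\Delta$. Rounding it toward zero gives a point of $\Theta_k$ and changes $f_u$ by at most $2h\tau_k$. Letting $k\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

We begin with three standard tools. A class $\gamma$-*shatters* $x_1,\dots,x_N$ at levels $t_1,\dots,t_N$ if, for every $b\in\{\pm1\}^N$, some member $f$ has $b_j(f(x_j)-t_j)\ge\gamma$ for all $j$.

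**Lemma 3.** *Suppose $\mathcal F$ $\gamma$-shatters $N$ points.*

*(i) If the inputs are drawn uniformly from these points, then $\mathbb E\mathcal R_m(\mathcal F)\ge\frac\gamma2\,\mathrm{rate}_m(N)$.*

*(ii) If $\gamma=0.9$ and all levels are zero, then $\mathcal E_m(\mathcal F)\ge\mathrm{rate}_m(N)/16$.*

*Proof.* (i) Let $\lambda=m/N$, and let $W_j$ be the sum of the signs $\sigma_i$ attached to the $j$th point. Then $\mathbb EW_j=0$, $\mathbb EW_j^2=\lambda$ and $\mathbb EW_j^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|W_j|\ge\lambda/\sqrt{1+3\lambda}$. Choosing $b_j$ to be the sign of $W_j$ yields $\mathbb E\mathcal R_m\ge\gamma/\sqrt{1+3\lambda}$, which implies the claim.

(ii) Put $\beta=\mathrm{rate}_m(N)/4$ and draw $b$ uniformly. Let the input be uniform on the $N$ points, with $\mathbb E[y\mid x_j]=\beta b_j$. Some member of $\mathcal F$ has error at most $(1-0.9\beta)/2$.

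The two sample laws obtained by flipping $b_j$ have relative entropy $\lambda\beta\log\frac{1+\beta}{1-\beta}\le4\lambda\beta^2\le1/4$. By Pinsker's inequality, every learner has $\mathbb E[b_j\hat g(x_j)]\le\sqrt{1/8}<0.4$. Its expected error is therefore at least $(1-0.4\beta)/2$, and its excess error is at least $\beta/4$. ∎

**Lemma 4** (Gilbert–Varshamov). *For integers $q\ge2$ and $s\ge1$, there are at least $q^{s/6}$ words in $\{1,\dots,q\}^s$ that pairwise differ in more than $s/4$ positions.*

*Proof.* Choose words greedily. The binary entropy of $1/4$ is less than $0.563$, so a Hamming ball of radius $s/4$ contains at most $e^{0.563s}(q-1)^{s/4}\le q^{5s/6}$ words. ∎

**Lemma 5** (Mendelson and Vershynin [21]). *There are absolute constants $c,C>0$ with the following property. Let $0<t<1$, and let $\mu$ be a probability measure. If a class bounded by one contains $J$ functions at pairwise $L_2(\mu)$ distance more than $t$, then it $ct$-shatters at least $\log J/(C\log(2/t))$ points.*

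**The circuit.** The input consists of an angle $\alpha\in\{0,\pi/2\}$ and $hM$ bits. One qubit starts in $e^{-i\alpha Y/2}|0\rangle$. Each rotation $e^{-i\theta_jY}$ is applied $M$ times. For each application, one input bit decides whether it is conjugated by $Z$, which reverses its direction. The bits can be stored on further qubits and act through controlled-$Z$ gates, so that the data enter only through the initial state.

With $u=M\theta$, measuring $Z$ gives
$$f_u=\cos(\alpha+2\langle a,u\rangle),\qquad a\in\{-1,-1+2/M,\dots,1\}^h,$$
and every such $a$ arises from some input. Let $\mu$ make $\alpha,a_1,\dots,a_h$ independent and uniform. Then
$$\|f_u-f_{u'}\|_{L_2(\mu)}^2=1-\prod_j\kappa(u_j-u_j'),\qquad \kappa(\delta)=\mathbb E\cos(2a_1\delta).\tag{4}$$

We claim that
$$|\kappa(\delta)|\le\max\{1/2,\ 1-\delta^2/4\}\qquad\text{for }|\delta|\le M/2.\tag{5}$$
Put $t=2\delta/M$, so that $|t|\le1$ and $\kappa(\delta)=\frac{\sin((M+1)t)}{(M+1)\sin t}$. If $|t|\ge\pi/(M+1)$, then $|\sin t|\ge2|t|/\pi$ gives $|\kappa|\le1/2$. Otherwise $\kappa\ge0$ and $|2a_1\delta|\le\pi$. Since $\cos z\le1-2z^2/\pi^2$ on $[-\pi,\pi]$ and $\mathbb Ea_1^2\ge1/3$, we get $\kappa\le1-8\delta^2/(3\pi^2)\le1-\delta^2/4$.

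**The packing.** Let $s=\min\{h,\lfloor\Delta^2\rfloor\}$ and $\eta=1/(4\sqrt s)$. We encode words of length $s$ over $q$ symbols as parameter vectors.

- If $\Delta^2<h$, take $s$ disjoint blocks of $\lfloor h/s\rfloor$ coordinates, and let $q=2\lfloor h/s\rfloor$. A symbol sets one coordinate of its block to $\pm\eta$. All other coordinates are zero.
- If $\Delta^2\ge h$, then $s=h$. Let $q=2\lfloor\Delta/\sqrt h\rfloor$. A symbol sets its coordinate to one of $\pm\eta,\pm2\eta,\dots,\pm(q/2)\eta$.

In both cases $\|u\|_1\le\Delta$ and $\|u\|_\infty\le M/4$, where the second case uses $\Delta\le Mh$. Also, (1) gives $s\log q\gtrsim\Phi(h,\Delta^2)$.

Apply the encoding to the words of Lemma 4. Two of the resulting vectors differ by at least $\eta$ in more than $s/4$ coordinates. By (4) and (5), the squared distance between their functions is at least
$$1-\big(1-\tfrac1{64s}\big)^{s/4}\ge1-e^{-1/256}>17^{-2}.$$
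By Lemma 5, $\mathcal F_\Delta$ shatters $\Omega(\Phi(h,\Delta^2))$ points at an absolute margin. Lemma 3(i) gives the lower bound on $\mathcal R_m^*$. Theorem 1 and $|f|\le1$ give the upper bound.

For the last claim, take the inputs of Lemma 3(i) with independent uniform labels. Then $\mathbb E\sup_f(\mathrm{err}(f)-\widehat{\mathrm{err}}(f))=\frac12\mathbb E\mathcal R_m$. ∎

## Appendix C. Proof of Theorem 3

A QCNN has $h=O(D)$ parameters and $L=O(n)$ Pauli rotations. Theorem 1 bounds its capacity by $O(D\log n)=O(D^2)$.

For the lower bound, set all convolution gates to the identity and take
$$W_d=\mathrm{CNOT}\cdot e^{-i\theta_d(Z\otimes I+I\otimes Z)/4},$$
with the left qubit as control. Include in $W_D$ a final Hadamard gate on the retained qubit.

View the pooling gates as the internal nodes of a binary tree, and declare each node *on* or *off*. Assign bits from the top down. The root has bit 0, and a left child copies its parent. A right child copies its parent if the parent is on, and takes the opposite bit otherwise. Let $x$ be the string at the leaves and $\bar x$ its complement. We use the input $(|x\rangle+|\bar x\rangle)/\sqrt2$.

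Each CNOT retains the left bit and discards the XOR of the two bits. The discarded bits agree in the two branches, so coherence is preserved. An off node contributes no phase. An on node of layer $d$ with bit 0 contributes the relative phase $\theta_d$.

Fix $d<D$ and turn off all nodes outside layer $d$. Exactly $2^{D-d-1}$ nodes of layer $d$ then have bit 0. Turn on $r$ of these, and no others. This gives an input with output $\cos(r\theta_d)$.

Use $r=8^j$ for $0\le j\le J=\lfloor(D-d-1)/3\rfloor$, and prescribe a target in $\{0,\pi\}$ for each $j$. We meet the targets by the classical argument for lacunary frequencies. Let $\alpha_J$ equal its target. Given $\alpha_{j+1}$, one of the eight solutions of $8\alpha_j\equiv\alpha_{j+1}\pmod{2\pi}$ lies within $\pi/8$ of the $j$th target. Finally set $\theta_d=\alpha_0$.

These choices are independent across layers, and $\cos(\pi/8)>0.9$. So the class $0.9$-shatters, at level zero,
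$$\sum_{d<D}\lceil(D-d)/3\rceil\ge D(D-1)/6$$
inputs. For $D=1$ it shatters the single input $|00\rangle$. Lemma 3(ii) and $\mathcal E_m\le\mathcal R_m^*$ finish the proof. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

A *line circuit* consists of layers of disjoint gates, each acting on one qubit or on two neighboring qubits. A line circuit of depth $d$ fits into $2d$ brickwork layers. Distances between angles are taken modulo $2\pi$.

The first lemma stores $N$ angles approximately in $O(N/\log N)$ real numbers.

**Lemma 6.** *For every $N\ge2$ there is $S\in\{\pm1\}^{N\times K}$, with $K\lesssim N/\log N$, that has the following property. For every $\varphi^*\in\mathbb R^N$, there is $\theta\in\mathbb R^K$ such that each coordinate of $S\theta$ is within $\pi/8$ of the corresponding coordinate of $\varphi^*$.*

*Proof.* We first build matrices $S_t$ that have this approximation property, with $8^t$ columns and entries in $\{0,\pm1\}$. Let $S_0=(1)$. For $t\ge1$, split $\theta$ into eight equal blocks $\theta^1,\dots,\theta^8$ and define
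$$v^1=\sum_{i=1}^8\theta^i,\qquad v^i=\theta^1-\theta^i\quad(2\le i\le8),\qquad S_t\theta=(S_{t-1}v^1,\dots,S_{t-1}v^8,\ \theta^1).$$
The map $\theta\mapsto v$ is invertible over the reals, with $\theta^1=\frac18\sum_iv^i$.

By induction, choose $v^1,\dots,v^8$ to meet the first eight groups of targets. Now add $2\pi z$ to $v^1$, where $z$ is an integer vector. This leaves $S_{t-1}v^1$ unchanged modulo $2\pi$, and it shifts $\theta^1$ by $2\pi z/8$. A suitable $z$ therefore meets the last group of targets as well.

The number of rows satisfies $N_t=8N_{t-1}+8^{t-1}$. Hence $N_t=8^t(1+t/8)$ and $N_t\le9N_{t-1}$. Take the least $t$ with $N_t\ge N$ and delete the surplus rows. Then $t\ge\log_9N$ and $8^t\le72N/t$. Finally, write each column as the average of two sign vectors. This doubles the number of columns and preserves the property. ∎

**Lemma 7** ([17]). *Up to a global phase, every diagonal unitary on $r\ge2$ qubits has a line circuit of depth $O(2^r/r)$ without extra qubits. The gate positions depend only on $r$.*

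*Proof.* Expand the phase function in parities. It then suffices to find a reversible linear circuit that implements the identity and during which every nonzero linear form over $\mathbb F_2$ appears on some wire. We apply a one-qubit phase gate at the first appearance of each form.

Let $p=\lfloor r/2\rfloor$. Form $p$ adjacent pairs of wires $(a_i,b_i)$, indexed by $i\in\mathbb Z_p$. If $r$ is odd, put one more $b$-wire at the end. Arrange the pairs in the order $0,-1,1,-2,2,\dots$. The reflections $i\mapsto-i$ and $i\mapsto-1-i$ exchange only neighboring pairs, and their composition is a cyclic shift. So the contents of the $a$-wires can be shifted cyclically in constant depth. The operation
$$E_j:\quad b_i\leftarrow b_i\oplus a_{i+j}\quad\text{for all }i\in\mathbb Z_p$$
therefore has depth $O(j+1)$, for $0\le j<p$.

Follow the cyclic reflected Gray code on $p$ bits, applying $E_j$ whenever bit $j$ flips. Bit $j$ flips at most $2^{p-j}$ times, so this sweep has depth $O(2^p)$. During the sweep, each $b_i$ runs through its initial content plus every linear form in the $a$-variables, and then returns to its initial content.

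Identify the linear forms in the $b$-variables with the field $\mathbb F_{2^{r-p}}$. Any $p$ consecutive powers of a primitive element are linearly independent. So the nonzero forms are covered by $O(2^{r-p}/p)$ independent sets of size $p$. For each set, load it onto the wires $b_i$, run the sweep, and unload it. By Gaussian elimination and swaps, loading costs $O(r^3)$ gates.

Handle the forms in the $a$-variables alone one at a time, at cost $O(r^3)$ each. The total depth is
$$O(2^{r-p}/p)\cdot O(2^p+r^3)+O(2^pr^3)=O(2^r/r).\qquad∎$$

**Lemma 8.** *Let $\ell\ge2$. Arrange $\ell+1$ qubits as a register $y$ of $\lceil\ell/2\rceil$ bits, a work qubit, and a register $z$ of $\lfloor\ell/2\rfloor$ bits. For any target angles $\varphi^*(y,z)$, there is a line circuit of depth at most $C_02^\ell/\ell^2$ that, up to a global phase, fixes $(y,z)$ and applies $e^{-i\varphi(y,z)X/2}$ to the work qubit, where $\varphi$ is everywhere within $\pi/8$ of $\varphi^*$. Here $C_0$ is absolute and the gate positions depend only on $\ell$. If $\varphi^*(0,\cdot)=0$, we may take $\varphi(0,\cdot)=0$.*

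*Proof.* Take $S$ from Lemma 6 with rows indexed by $z$, so that $K\lesssim2^{\ell/2}/\ell$. For each $y$, choose $\theta(y)\in\mathbb R^K$ such that
$$\varphi(y,z)=\sum_kS_{zk}\theta_k(y)$$
is within $\pi/8$ of $\varphi^*(y,z)$ for all $z$. Choose $\theta(0)=0$ if $\varphi^*(0,\cdot)=0$.

Let $B_k$ apply $e^{-i\theta_k(y)Z/2}$ to the work qubit. It is a diagonal unitary on $y$ and the work qubit. Let $A_k$ apply $X$ to the work qubit exactly when $S_{zk}=-1$. Up to two Hadamard gates, it is a diagonal unitary on the work qubit and $z$. By Lemma 7, each has depth $O(2^{\ell/2}/\ell)$.

The product $A_kB_kA_k$ applies $e^{-iS_{zk}\theta_k(y)Z/2}$. Multiply over $k$ and conjugate by a Hadamard gate on the work qubit. The depth is $O(K2^{\ell/2}/\ell)=O(2^\ell/\ell^2)$. ∎

**Upper bound in Theorem 4.** Only gates within the first $\min\{n,D+1\}$ qubits can affect the readout, and there are at most $T$ of them. Theorem 1, with $h\le15T$ and $\Delta\le15\pi T/2$, gives capacity $O(T\log(2T))$.

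For the other term, each member of the class has the form $\rho\mapsto\operatorname{tr}(A\rho)$ with $\|A\|_F=2^{n/2}$. Hence, as is known from [9],
$$\mathcal R_m\le\frac{2^{n/2}}m\,\mathbb E\Big\|\sum_i\sigma_i\rho_i\Big\|_F\le\sqrt{2^n/m}.$$

**Lower bound in Theorem 4.** By Lemma 3(ii), it suffices to $0.9$-shatter $\Omega(\min\{T\log(2T),2^n\})$ basis states at level zero. If $n=2$ or $D<\max\{12,4C_0\}$, this number is bounded, and the first gate alone shatters one state.

Otherwise put $n'=\min\{n,\lfloor D/4\rfloor\}\ge3$. Let $\ell$ be the largest integer with
$$2\le\ell\le n'-1,\qquad C_02^\ell/\ell^2\le D/4.$$
Place $B=\lfloor n'/(\ell+1)\rfloor$ disjoint blocks of $\ell+1$ qubits among the first $n'$ qubits, and run Lemma 8 in all of them in parallel. Then swap the rightmost work qubit to position 1. As it passes each other work qubit, add that qubit to it by a CNOT. This line circuit has depth at most $D/4+n'\le D/2$, so it fits in the brickwork. When the work qubits start in $|0\rangle$, the output is the product of $\cos\varphi(y,z)$ over the blocks.

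Consider the basis states in which one block has an address $(y,z)$ with $y\ne0$ and all remaining qubits are zero. There are at least $B2^{\ell-1}$ of them. Given labels for these states, use the target $0$ for label $+1$ and $\pi$ for label $-1$. Take $\varphi(0,\cdot)=0$ in every block. Each inactive block contributes exactly 1. The active block contributes the required sign, with magnitude at least $\cos(\pi/8)>0.9$. So these states are shattered.

It remains to count them.

- If $\ell=n'-1$, there are at least $2^{n'-2}$. This is $\Omega(2^n)$ when $n'=n$. When $n'=\lfloor D/4\rfloor$, it is $\Omega(T\log(2T))$, because $T\le D^2$.
- If $\ell<n'-1$, maximality gives $2^\ell\gtrsim D\ell^2$, and hence $\ell\gtrsim\log D$. Therefore $B2^{\ell-1}\gtrsim n'D\ell\gtrsim T\log(2T)$. ∎

**Proof of Corollary 1.** Apply Lemma 8 with targets in $\{0,\pi\}$, and swap the work qubit to position 1. The depth is $O(2^\ell/\ell^2)$, and the error is at most $\sin^2(\pi/16)<0.05$.

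Conversely, a class that computes every Boolean function with this error has ERC at least $0.9$ on the $m=2^\ell$ inputs. Theorem 4 forces $T\log(2T)\gtrsim2^\ell$, so $T\gtrsim2^\ell/\ell$. Since $T\le(\ell+1)D$, we get $D\gtrsim2^\ell/\ell^2$. ∎

## Appendix E. Proof of Corollary 2

Let $\ell\ge4$ and $N=2^\ell$. By Lemma 4, there is a set $\mathcal G$ of at least $2^{N/6}$ Boolean functions on $\ell$ bits that pairwise disagree on more than $N/4$ inputs.

For $g\in\mathcal G$, apply Lemma 8 with targets $\pi g$ to the uniform superposition of addresses, with the work qubit in $|0\rangle$. Call the result $\phi_g\in\mathbb C^{2N}$. At an address where $g$ and $g'$ disagree, the two states of the work qubit have overlap at most $\sin(\pi/8)$. Thus, for $g\ne g'$,
$$|\langle\phi_g,\phi_{g'}\rangle|\le\tfrac34+\tfrac14\sin(\pi/8)<0.85.$$

Put $p=30\epsilon^2<1$, add a flag qubit, and define
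$$\psi_g=\sqrt{1-p}\,|0\rangle|0\cdots0\rangle+\sqrt p\,|1\rangle\phi_g.$$
To prepare this state, rotate the flag and control on it every gate that prepares $\phi_g$. A controlled two-qubit gate costs $O(1)$ two-qubit gates in fixed positions. So $C_12^\ell/\ell$ gates suffice, for an absolute constant $C_1$. Choose the largest $\ell$ with $4\le\ell\le n-2$ and $C_12^\ell/\ell\le G$. Then $N\gtrsim\min\{G\log G,2^n\}$.

Distinct states $\psi_g$ have overlap at most $1-0.15p$, so their trace distance is at least $\sqrt{0.15p}>2\epsilon$. A learner that uses $m$ copies therefore identifies $g$ with probability at least $2/3$.

The number of raised flags in $\psi_g^{\otimes m}$ has mean $pm$. Project onto at most $s=36pm$ raised flags and normalize. By Markov's inequality, this moves the state by trace distance at most $1/6$. The projected states $\rho_g$ are thus identified with probability at least $1/2$.

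All the $\rho_g$ are supported on one subspace: the symmetric states with at most $s$ copies in $|1\rangle\otimes\mathbb C^{2N}$ and all other copies equal to $|0\rangle|0\cdots0\rangle$. Let $\Pi$ project onto this subspace. Counting occupation numbers gives $\operatorname{tr}\Pi\le\binom{2N+\lfloor s\rfloor}{2N}$. If $\{E_g\}$ is the identifying measurement, then
$$\tfrac12|\mathcal G|\le\sum_g\operatorname{tr}(E_g\rho_g)\le\sum_g\operatorname{tr}(E_g\Pi)\le e^{\Phi(2N,s)}.$$
Since $N\ge16$, it follows that $\Phi(2,s/N)\ge(1/6-1/N)\log2\ge1/20$. Because $\Phi(2,t)\to0$ as $t\to0$, we conclude that $s\gtrsim N$. Hence $m\gtrsim N/\epsilon^2$. ∎
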